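\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\realr}{\mathbb{R}}
\newcommand{\Nest}{\mathcal{N}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\newtheorem{predefinition}{Definition}
\newenvironment{definition}{\begin{predefinition}\upshape}{\end{predefinition}}
\newtheorem{pretheorem}{Theorem}
\newenvironment{theorem}{\begin{pretheorem}\upshape}{\end{pretheorem}}
\newtheorem{prelemma}{Lemma}
\newenvironment{lemma}{\begin{prelemma}\upshape}{\end{prelemma}}
\newcommand{\proof}{\noindent Proof: }
\newcommand{\qed}{\hfill $\Box$\medskip}

\begin{document}
\title{On the algorithms for which starting rules\\ can replace stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which convex optimization algorithms remain convergent when their proximal operators are replaced by warm-started inner loops of fixed length. The outer algorithm may be any linear scheme with constant coefficients, and the loops may be nested to any depth. Such a scheme converges on all smooth strongly convex problems, with all loops, if and only if its exact version converges when the subdifferentials in question are replaced by arbitrary strongly monotone Lipschitz operators. In that case the convergence is linear. Otherwise there are counterexamples with every sufficiently large number of inner iterations. For the inertial proximal gradient algorithm the criterion gives the sharp bound $1/3$ on the momentum, also for non-differentiable penalties. In addition, we show that a truncated loop is the exact resolvent of a maximal monotone operator on a larger space. Every algorithm for monotone inclusions with fixed resolvent step sizes therefore has a starting rule that preserves its guarantees, without smoothness or strong convexity.
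\end{abstract}

\section{Introduction}

Splitting algorithms minimize a convex function by treating its terms one at a time, through gradients and proximal operators. The basic example is
\begin{equation}\label{eq:pg}
u_{n+1}=\prox_{\alpha\phi}(u_n-\alpha\nabla f(u_n))\qquad\text{for}\qquad\min_u f(u)+\phi(u).
\end{equation}
For a penalty $\phi=g\circ A$, such as the total variation, the proximal operator has no closed form and is computed by an inner iteration \cite{BT}. When $\phi$ is itself defined by a minimization, as the total generalized variation is \cite{BKP}, the inner iteration may need an inner iteration of its own. The classical analysis of such methods prescribes a \emph{stopping rule}, which makes the inner errors small enough \cite{CW,SLB,LW}.

Chen and Loris \cite{CL} showed that, for (\ref{eq:pg}), a \emph{starting rule} does the same job. They run a fixed number of dual proximal gradient steps, average the results, and start each inner loop where the previous one ended. With a single inner step one recovers the algorithm of \cite{LV}. Their result has been extended to inertial and preconditioned versions of (\ref{eq:pg}), under a summability condition on the inertial terms \cite{BPR,ADKS}. A fixed number of inner steps also suffices in a preconditioned primal-dual method \cite{LXY}, and an accelerated method with one dual step is analysed in \cite{CSR}. Each of these works treats one outer algorithm and one level of nesting, by means of a Lyapunov function made for the purpose.

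The thesis of \cite{CL} is broader: in nested algorithms, starting rules can take the place of stopping rules. In this paper we ask for which outer algorithms that is true. The answer is that \emph{an algorithm tolerates warm-started loops exactly when its convergence does not depend on the operators in question being gradients}. More precisely, Theorem~\ref{th:main} concerns any linear scheme with constant coefficients, and states that two properties are equivalent: convergence with truncated loops on smooth strongly convex minimization problems, and convergence with exact resolvents on strongly monotone Lipschitz inclusions.

The sufficiency in this statement uses only the fact that the exact algorithm converges, and nothing about how that fact is proved. The necessity comes from a construction: a warm-started loop for a \emph{convex function} can imitate a general \emph{monotone operator} along a periodic orbit, however many iterations it performs. As an application, the momentum bound $1/3$, known from the inertial proximal point method for monotone operators \cite{AA}, turns out to be the exact limit for the nested inertial version of (\ref{eq:pg}) (Theorem~\ref{th:inertia}). Theorems~\ref{th:nonsmooth} and~\ref{th:lift} treat general non-differentiable problems, the latter also for algorithms with variable coefficients.

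Several tools are borrowed. For one inner step, writing a primal-dual method as an exact splitting on a larger space is known \cite{OV,BCLN}. Lemma~\ref{lem:loop} says that loops are dissipative in the sense of \cite{Willems}. We use them as one uses the elements of a wave digital filter \cite{Fettweis}; nested splittings of monotone circuits appear in \cite{CS}. The inequalities in Definition~\ref{def:wave} are of Zames--Falb type \cite{ZF,LRP}, and the continuation argument in Lemma~\ref{lem:conv} is that of \cite{MR}. That such inequalities give exact stability tests when the dimension is free is the theme of \cite{KS}. Symmetric cycles, and their realization by projections on polytopes, were used for the heavy-ball method in \cite{GTD}. To our knowledge, the equivalence between warm starts and monotone inclusions is new, as is the construction behind it.

\section{Nested Loops and Outer Algorithms}\label{sec:algorithm}

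Spaces are Euclidean unless they are called Hilbert spaces, and convex functions are proper and lower semi-continuous. A \emph{contraction} is a map with Lipschitz constant less than $1$. When a map is evaluated at two points, $\delta x$ denotes the difference between the two values taken by a quantity $x$. It will be convenient to work with the reflected resolvent $R_M=2(I+M)^{-1}-I$ of an operator $M$.

\begin{lemma}\label{lem:classical}
In a real Hilbert space the following hold.
\begin{enumerate}
\item A map $R$ is nonexpansive if and only if $R=R_M$ with $M$ maximal monotone. Then $w\in Mx$ is equivalent to $R(x+w)=x-w$. Moreover, $R$ is a contraction if and only if $M$ is strongly monotone and Lipschitz.
\item A nonexpansive map is a gradient if and only if it equals $R_{\partial g}=2\prox_g-I$ for a convex function $g$.
\item A Lipschitz map from a subset into the space extends to the whole space with the same constant.
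\end{enumerate}
\end{lemma}
\proof See \cite{BC} for points 1 and 3, and \cite{Moreau} for point 2.\qed

We first describe the inner loops. A loop is a map $T:H\times S\to H\times S$, $(a,s)\mapsto(b,s^+)$. It receives a point $a$ and a starting state $s$, and returns an approximation $b$ of $R_M(a)$ and a final state $s^+$. The corresponding approximation of the resolvent is $(a+b)/2$.

\begin{definition}\label{def:loop}
\emph{Loops} are the maps obtained by finitely many applications of these rules.
\begin{enumerate}
\item \emph{Leaf.} If $M$ is maximal monotone, $R_M$ is a loop for $M$, with $S=\{0\}$.
\item \emph{Product.} Loops for $M$ and $M'$, run side by side, form a loop for $M\times M'$.
\item \emph{Inverse.} Replacing $b$ by $-b$ turns a loop for $M$ into a loop for $M^{-1}$.
\item \emph{Composition.} Let $T'$ be a loop for $M'$ on $H'\times S'$, let $A:H\to H'$ be linear with $\|A\|\le1$, and let $k\ge1$. Then Algorithm~\ref{alg:inner} is a loop for $A^TM'A$. Its state is $s=(\sigma,s')\in\ran B\times S'$, with the norm $\|s\|^2=(2\|\sigma\|^2+\|s'\|^2)/k$.
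\end{enumerate}
A loop is \emph{convex} if all its leaves come from subdifferentials. It is \emph{regular} if all its leaves are contractions and all its matrices $A$ are injective.
\end{definition}

\begin{algorithm}
\caption{Inner loop for $A^TM'A$}\label{alg:inner}
Given $a$ and $s=(\sigma^0,s'^{\,0})$, and with $B=(I-AA^T)^{1/2}$:
\begin{displaymath}
\begin{array}{l}
\text{for }j:0\ldots k-1:\quad
\left\{\begin{array}{l}
y^j=Aa+B\sigma^j\\[1mm]
(r^j,s'^{\,j+1})=T'(y^j,s'^{\,j})\\[1mm]
v^{j+1}=(y^j-r^j)/2\\[1mm]
\sigma^{j+1}=Bv^{j+1},\qquad b^j=a-2A^Tv^{j+1}
\end{array}\right.\\[11mm]
b=\frac1k\sum_{j=0}^{k-1}b^j,\qquad s^+=(\sigma^k,s'^{\,k}).
\end{array}
\end{displaymath}
\end{algorithm}

If $T'$ is the leaf $R_{\partial g}$ and $\sigma^0=Bv^0$, Algorithm~\ref{alg:inner} reads
\begin{displaymath}
v^{j+1}=\prox_{g^\ast}\big(v^j+A(a-A^Tv^j)\big),\qquad \frac{a+b}2=\frac1k\sum_{j=1}^k(a-A^Tv^j).
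\end{displaymath}
This is the inner loop of \cite{CL} for the penalty $g\circ A$. Step sizes $\alpha>0$ and $0<\beta\le1/\|A\|^2$ are included by replacing $A$ with $\sqrt\beta A$ and $g$ with $\alpha g(\cdot/\sqrt\beta)$. For convex loops, rules 2--4 correspond to separable sums, Fenchel duals and compositions with a linear map. They generate sums, infimal convolutions and partial minimizations. The operator $M$ is the subdifferential of the resulting function under the usual qualification conditions. For a regular loop these conditions hold, and the function is strongly convex with a Lipschitz gradient.

\begin{lemma}\label{lem:loop}
Let $T$ be a loop for $M$.
\begin{enumerate}
\item There is $\kappa>0$ such that
\begin{equation}\label{eq:energy}
\|\delta b\|^2+\|\delta s^+\|^2+\kappa\|\delta s^+-\delta s\|^2\le\|\delta a\|^2+\|\delta s\|^2.
\end{equation}
\item One has $w\in Mx$ if and only if $T(x+w,s)=(x-w,s)$ for some $s$.
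\item If $T$ is regular, it is a contraction.
\end{enumerate}
\end{lemma}
\proof All three points hold for leaves and are preserved by products and inverses. Assume that they hold for $T'$, with a constant $\kappa'\le1$, and consider Algorithm~\ref{alg:inner}.

1. Since $AA^T+B^2=I$ and $r^j=y^j-2v^{j+1}$, expanding the squares gives
\begin{displaymath}
\|b^j\|^2+\|\sigma^j-2\sigma^{j+1}\|^2=\|a\|^2+\|\sigma^j\|^2+\|r^j\|^2-\|y^j\|^2.
\end{displaymath}
The relations used are linear, so the same identity holds for differences. It can be rewritten as
\begin{multline}\label{eq:identity}
\|\delta b^j\|^2+2\|\delta\sigma^{j+1}\|^2+2\|\delta\sigma^{j+1}-\delta\sigma^j\|^2\\
=\|\delta a\|^2+2\|\delta\sigma^j\|^2+\|\delta r^j\|^2-\|\delta y^j\|^2.
\end{multline}
Put $s^j=(\sigma^j,s'^{\,j})$. Adding (\ref{eq:energy}) for $T'$, we obtain
\begin{equation}\label{eq:onestep}
\|\delta b^j\|^2+k\|\delta s^{j+1}\|^2+\kappa'k\|\delta s^{j+1}-\delta s^j\|^2\le\|\delta a\|^2+k\|\delta s^j\|^2.
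\end{equation}
Averaging over $j$ and using the convexity of $\|\cdot\|^2$ gives (\ref{eq:energy}) with $\kappa=\kappa'/k$.

2. Suppose that $s^k=s^0$. Continuing the iteration with the same $a$ produces a periodic sequence $s^j$. Apply (\ref{eq:onestep}) to the two sequences $s^j$ and $s^{j+1}$ and sum over a period. The second differences of $s^j$ must vanish, so this periodic sequence is constant. Hence $y^j=y$ and $v^{j+1}=v$ are constant, $\sigma=Bv$, and point 2 for $T'$ gives $v\in M'(y-v)$. Here $y-v=A(a-A^Tv)$. With $x=(a+b)/2=a-A^Tv$ and $w=A^Tv$, this says that $w\in A^TM'Ax$. Conversely, let $v\in M'(Ax)$ and $w=A^Tv$. Choose $\sigma=Bv$, and $s'$ with $T'(Ax+v,s')=(Ax-v,s')$. For $a=x+w$ every step has $y^j=Ax+v$, leaves the state unchanged and returns $x-w$.

3. Let $T'$ have Lipschitz constant $\rho<1$. Use this in (\ref{eq:identity}) for $j=0$, and use (\ref{eq:onestep}) for $j>0$. Then $\|\delta a\|^2+\|\delta s\|^2-\|\delta b\|^2-\|\delta s^+\|^2$ is at least a positive multiple of
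\begin{displaymath}
\|\delta y^0\|^2+\|\delta s'^{\,0}\|^2+\|\delta\sigma^1-\delta\sigma^0\|^2.
\end{displaymath}
Up to constant factors, this quantity bounds in turn the squared norms of $\delta r^0$, $\delta v^1$, $\delta\sigma^1$, $\delta\sigma^0$ and $A\delta a=\delta y^0-B\delta\sigma^0$. As $A$ is injective, it also bounds $\|\delta a\|^2+\|\delta s\|^2$.\qed

We now turn to the outer algorithm. Real matrices act on tuples of vectors by linear combination.

\begin{definition}\label{def:scheme}
A \emph{scheme} with $m$ calls consists of real matrices $C,D,E,F$ and a set $\Nest\subset\{1,\ldots,m\}$ of \emph{nested} calls. The $m\times m$ matrix $D$ is strictly lower triangular, and $E$ has spectral radius less than $1$. An \emph{instance} consists of a space $H$ and loops $T_1,\ldots,T_m$ for operators $M_1,\ldots,M_m$ on $H$, where $T_i$ is a convex leaf for $i\notin\Nest$. The instance is convex, or regular, if all the $T_i$ are. It is \emph{exact} if all the $T_i$ are leaves.
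\end{definition}

\begin{algorithm}
\caption{Outer scheme with warm-started loops}\label{alg:outer}
Choose $z_0$ and $s_0=(s_{0,1},\ldots,s_{0,m})$.
\begin{displaymath}
\text{for }n:0,1,\ldots:\quad
\left\{\begin{array}{l}
\text{for }i:1\ldots m:\quad
\left\{\begin{array}{l}
a_{n,i}=(Cz_n+Db_n)_i\\[1mm]
(b_{n,i},s_{n+1,i})=T_i(a_{n,i},s_{n,i})
\end{array}\right.\\[5mm]
z_{n+1}=Ez_n+Fb_n.
\end{array}\right.
\end{displaymath}
\end{algorithm}

The condition on $D$ makes Algorithm~\ref{alg:outer} explicit. The condition on $E$ only says that $z_n\to0$ on the trivial exact instance $M_i=I$. Gradient steps are calls as well: if $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $I-2\nabla f/L$ is a nonexpansive gradient. The proximal gradient, Douglas--Rachford and Davis--Yin \cite{DY} algorithms are therefore schemes, as are their usual relaxed and inertial versions.

A \emph{solution} of an instance is a fixed point $\hat z$ of the algorithm with $R_{M_i}$ in place of $T_i$. By Lemma~\ref{lem:loop}, point 2, solutions are precisely the first components of the fixed points $(\hat z,\hat s)$ of Algorithm~\ref{alg:outer}. Truncation thus introduces no bias. We say that the scheme \emph{solves} an instance if there is exactly one solution and $z_n$ converges to it for every $(z_0,s_0)$.

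\section{Convergence Results}\label{sec:results}

Set $G_0=D$ and $G_l=CE^{l-1}F$ for $l\ge1$. These matrices decay geometrically. For an orthogonal operator $U$ on a real Hilbert space, and $j\in\Z$, write
\begin{displaymath}
G(U)=\sum_{l\ge0}G_lU^{-l},\qquad\Delta_j=U^j-I,\qquad K_j=U^j-U^{-j}.
\end{displaymath}
We will see that one and the same object obstructs the convergence of the exact and of the nested algorithm.

\begin{definition}\label{def:wave}
Let $0<\rho\le1$ and $\epsilon\in\{0,1\}$. A pair of vectors $(a,b)$ is \emph{$(\rho,\epsilon)$-admissible} for $U$ if
\begin{equation}\label{eq:adm}
\|b\|^2\le\rho\|a\|^2,\qquad\|\Delta_jb\|^2+2\epsilon\langle a,K_jb\rangle\le\rho\|\Delta_ja\|^2\quad\forall j\in\Z.
\end{equation}
A \emph{wave} with gains $\rho_1,\ldots,\rho_m$ consists of $U$ and two $m$-tuples $a\ne0$ and $b$ such that $a=G(U)b$ and each $(a_i,b_i)$ is $(\rho_i,\epsilon_i)$-admissible. Here $\epsilon_i=0$ for $i\in\Nest$ and $\epsilon_i=1$ otherwise. The wave is \emph{strict} if all $\rho_i<1$. It is \emph{periodic} if the space is finite-dimensional and $U^p=I$ for some $p\ge1$.
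\end{definition}

Changing $j$ into $-j$ shows that the inner product in (\ref{eq:adm}) may be replaced by its absolute value. Hence, if $(a,b)$ is $(\rho,\epsilon)$-admissible, $(a,b/\sqrt\rho)$ is $(1,\epsilon)$-admissible; and if $(a,b/\rho)$ is $(1,\epsilon)$-admissible, $(a,b)$ is $(\rho,\epsilon)$-admissible. For $x=(a+b)/2$ and $w=(a-b)/2$ we also have
\begin{equation}\label{eq:xw}
\begin{array}{l}
4\langle w,x\rangle=\|a\|^2-\|b\|^2,\\[2mm]
8\langle w,x-U^jx\rangle=\|\Delta_ja\|^2-\|\Delta_jb\|^2-2\langle a,K_jb\rangle.
\end{array}
\end{equation}
Finally, for a wave the vector $z=\sum_{l\ge1}E^{l-1}FU^{-l}b$ satisfies
\begin{equation}\label{eq:orbit}
Uz=Ez+Fb,\qquad a=Cz+Db,\qquad z\ne0.
\end{equation}
Indeed, $z=0$ would give $a_1=0$, then $b_1=0$, then $a_2=0$, and so on.

The main theorem rests on four lemmas.

\begin{lemma}\label{lem:interp}
Let $(a,b)$ be $(\rho,\epsilon)$-admissible. There is a $\sqrt\rho$-Lipschitz map $R$ with $R(0)=0$ and $R(U^na)=U^nb$ for all $n\in\Z$. If $\epsilon=1$, one can take the gradient map $R=\sqrt\rho\,(2\Pi_P-I)$, where $\Pi_P$ is the projection on the closed convex hull $P$ of $0$ and the points $U^n(a+b/\sqrt\rho)/2$.
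\end{lemma}
\proof By rescaling $b$ we may assume $\rho=1$. The first claim follows from Lemma~\ref{lem:classical}, point 3. If $\epsilon=1$, (\ref{eq:xw}) shows that $w$ is normal to $P$ at $x$. So $\Pi_P(a)=x$ and $R(a)=b$. As $UP=P$, the map $R$ commutes with $U$.\qed

\begin{lemma}\label{lem:conv}
Consider an instance in which $T_i$ is $\rho_i$-Lipschitz, $0<\rho_i\le1$, and suppose that there is no wave with gains $\rho_1,\ldots,\rho_m$. If $(\hat z,\hat s)$ is a fixed point of Algorithm~\ref{alg:outer}, there is a constant $c$ such that, for every starting point,
\begin{equation}\label{eq:l2}
\sum_{n\ge0}\|z_n-\hat z\|^2\le c\left(\|z_0-\hat z\|^2+\|s_0-\hat s\|^2\right).
\end{equation}
If all $\rho_i<1$, a fixed point exists and $(z_n,s_n)$ converges to it linearly.
\end{lemma}
\proof After a translation, the fixed point is zero and $T_i(0,0)=(0,0)$. Let $\mathcal R$ map an input sequence $(a_n)_{n\ge0}$ to the output sequence of the loops, started at $s_0$ and warm-started afterwards. Sequences are extended by zero to $n<0$. Let $U$ be the shift $(Ua)_n=a_{n+1}$, so that $G=G(U)$ is a convolution. We write $\|\cdot\|$ for the $\ell^2$ norm and $\|\cdot\|_n$ for the $\ell^2$ norm over the times $0,\ldots,n$. For $0\le t\le1$ and any sequence $e$, the equation
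\begin{equation}\label{eq:homotopy}
a=Gb+e,\qquad b=t\,\mathcal Ra
\end{equation}
can be solved recursively, and $a_0,\ldots,a_n$ do not depend on later values of $e$. Algorithm~\ref{alg:outer} is the case $t=1$, $e_n=CE^nz_0$.

\emph{Step 1: square-summable inputs give almost admissible pairs.} Let $a\in\ell^2$ and $b=t\mathcal Ra$. We fix a call and drop its index. The loop satisfies
\begin{equation}\label{eq:gain}
\|\delta b\|^2+\|\delta s^+\|^2\le\rho\|\delta a\|^2+\|\delta s\|^2.
\end{equation}
Comparing with the zero sequence and summing gives
\begin{equation}\label{eq:sum0}
\|b\|_n^2+\|s_{n+1}\|^2\le\rho\|a\|_n^2+\|s_0\|^2.
\end{equation}
For $j\ge1$, apply (\ref{eq:gain}) to the times $n+j$ and $n$, sum over $n\ge0$, and add (\ref{eq:sum0}) with $n=j-1$:
\begin{align*}
\|\Delta_jb\|^2&\le\rho\|\Delta_ja\|^2+\|s_0\|^2-\|s_j\|^2+\|s_j-s_0\|^2\\
&\le\rho\|\Delta_ja\|^2+2\|s_0\|(\|a\|+2\|s_0\|).
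\end{align*}
For a nested call, (\ref{eq:adm}) thus holds up to the last term. For any other call it holds exactly. Indeed, $tT/\rho$ is then a nonexpansive gradient, so it equals $R_{\partial g}$ for a convex $g$ with $g(0)=\min g=0$. Let $x=(a+b/\rho)/2$ and $w=(a-b/\rho)/2$. Then $w_n\in\partial g(x_n)$, and $0\le g(x_n)\le\langle w_n,x_n\rangle$ is summable. Therefore
\begin{displaymath}
\langle w,x-U^jx\rangle\ge\sum_{n\in\Z}\big(g(x_n)-g(x_{n+j})\big)=0,
\end{displaymath}
and $(a,b/\rho)$ is $(1,1)$-admissible by (\ref{eq:xw}).

\emph{Step 2: an a priori bound.} We claim that there is $c_0$, independent of $t$, $e$ and $s_0$, such that every solution $a\in\ell^2$ of (\ref{eq:homotopy}) satisfies
\begin{equation}\label{eq:apriori}
\|a\|\le c_0(\|e\|+\|s_0\|).
\end{equation}
Otherwise there are solutions with $(\|e\|+\|s_0\|)/\|a\|\to0$. Divide $a$, $b$ and $e$ by $\|a\|$. Along a subsequence, all inner products between the vectors $U^na_i$ and $U^nb_i$, $n\in\Z$, converge. The limits form a positive semidefinite kernel, which is invariant under $n\mapsto n+1$. It is therefore the Gram kernel of a family spanning a Hilbert space, on which this shift defines an orthogonal operator. In the limit $\|a\|=1$, and (\ref{eq:adm}) holds by Step 1. The quantity $\|a-G(U)b\|^2$ is a series in the inner products with summable coefficients, so it passes to the limit and equals zero. We have obtained a wave, contrary to the assumption.

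\emph{Step 3: continuation.} Call $t$ good if $e\in\ell^2$ always implies $a\in\ell^2$. Clearly $0$ is good. If $t$ is good, truncating $e$ after time $n$ shows that $\|a\|_n\le c_0(\|e\|_n+\|s_0\|)$ for every sequence $e$. A solution for the parameter $t'$ is a solution for $t$ with $e$ replaced by $e+(t'-t)G\mathcal Ra$. With $\Gamma=\sum_l\|G_l\|$, (\ref{eq:sum0}) then gives
\begin{displaymath}
\|a\|_n\le c_0\big(\|e\|+\|s_0\|+|t'-t|\,\Gamma(\|a\|_n+\|s_0\|)\big).
\end{displaymath}
Hence $t'$ is good as soon as $c_0\Gamma|t'-t|\le1/2$, and after finitely many such steps we find that $1$ is good. Now (\ref{eq:apriori}) and (\ref{eq:sum0}) bound $a$ and $b$ in $\ell^2$, and (\ref{eq:l2}) follows from $z_{n+1}=Ez_n+Fb_n$.

\emph{Step 4: the case $\rho=\max_i\rho_i<1$.} Since $\|s_{n+1}\|^2\le\rho^2(\|a_n\|^2+\|s_n\|^2)$, the states obey a bound like (\ref{eq:l2}). Starting at time $n$, we see that $\tau_n=\sum_{l\ge n}\|(z_l,s_l)\|^2$ satisfies $\tau_n\le c'(\tau_n-\tau_{n+1})$ for a constant $c'$. This is linear convergence.

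It remains to find a fixed point, so we undo the translation. For each $a_i$ the contraction $T_i$ leaves exactly one state unchanged, and the corresponding output $R_i(a_i)$ is $\rho_i$-Lipschitz in $a_i$. The solutions of $a=tG(I)R(a)$, $0\le t\le1$, form a bounded set: otherwise a limit of $(a,tR(a))/\|a\|$ would be a wave with $U=I$. By Schaefer's fixed point theorem there is a solution for $t=1$, and we take $\hat z=(I-E)^{-1}FR(a)$.\qed

\begin{lemma}\label{lem:periodic}
If there is a strict wave, there is a strict periodic wave.
\end{lemma}
\proof Let $(U,a,b)$ be a strict wave in a Hilbert space $\mathcal K$. Call $i$ periodic if $U^qa_i=a_i$ for some $q\ge1$; by (\ref{eq:adm}), $U^qb_i=b_i$ as well. Fix one $q$ that works for all periodic $i$, and let $\Pi$ be the orthogonal projection on $\ker(U^q-I)$.

Let $N$ be a large multiple of $q$. Define a unit vector $\chi$, indexed by $\Z/2N\Z$, by $\chi_n=\sqrt{2/N}\sin(\pi n/N)$ for $0\le n\le N$ and $\chi_n=0$ otherwise. The numbers $\kappa_j=\sum_n\chi_n\chi_{n+j}$ lie in $[0,1]$, and for $|j|\le N$
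\begin{equation}\label{eq:kappa}
\frac{j^2}{N^2}\le2(1-\kappa_j)=\sum_n(\chi_{n+j}-\chi_n)^2\le\frac{2\pi^2j^2}{N^2}.
\end{equation}
The upper bound follows from the case $j=1$ and the triangle inequality. The lower bound follows from Parseval's identity, because the unitary Fourier coefficient of $\chi$ at frequency $\pi/N$ has modulus at least $1/2$, and $|e^{\mathrm{i}\pi j/N}-1|\ge2|j|/N$.

On $\Pi\mathcal K\oplus\mathcal K^{2N}$ let $\tilde U$ act as $U$ on the first summand and as the cyclic shift $(y_n)\mapsto(y_{n+1})$ on the second. Then $\tilde U^{2N}=I$. Consider the isometry
\begin{displaymath}
x\mapsto x^\star=\Big(\Pi x,\ \big(\chi_nU^n(x-\Pi x)\big)_{n=0}^{2N-1}\Big).
\end{displaymath}
For $|j|\le N$ it satisfies
\begin{equation}\label{eq:corr}
\langle x^\star,\tilde U^jy^\star\rangle=\kappa_j\langle x,U^jy\rangle+(1-\kappa_j)\langle x,U^j\Pi y\rangle.
\end{equation}
By the mean ergodic theorem, $U^j\Pi$ is a strong limit of averages of the operators $U^{j+ql}$, $l\ge0$. For fixed norms, the second inequality in (\ref{eq:adm}) is affine in the numbers $\langle x,U^jy\rangle$ with $x,y\in\{a_i,b_i\}$. So (\ref{eq:corr}) shows that $(a_i^\star,b_i^\star)$ is $(\rho_i,\epsilon_i)$-admissible for $\tilde U$.

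The vector $\tilde Ux^\star-(Ux)^\star$ lies in the second summand, and by (\ref{eq:kappa}) its norm is at most $\sqrt2\,\pi\|x\|/N$. Since $\sum_ll\|G_l\|<\infty$, we get
\begin{displaymath}
\tilde a:=G(\tilde U)b^\star=a^\star+e,\qquad\|e\|=O(1/N),
\end{displaymath}
with $e$ in the second summand. We check that $(\tilde a_i,b_i^\star)$ is still admissible.

If $i$ is periodic, $a_i^\star$ and $b_i^\star$ lie in the first summand. Adding $e_i$ then leaves the left-hand sides in (\ref{eq:adm}) unchanged and can only increase the right-hand sides.

If $i$ is not periodic, then $a_i\ne\Pi a_i$, and $\Delta_ja_i\ne0$ for $j\ne0$. From (\ref{eq:kappa}) and (\ref{eq:corr}),
\begin{displaymath}
\|\tilde\Delta_ja_i^\star\|^2\ge\kappa_j\|\Delta_ja_i\|^2+\frac{j^2}{N^2}\|a_i-\Pi a_i\|^2.
\end{displaymath}
Using the first term for bounded $j$ and the second for large $j$, we find that $\min_{0<|j|\le N}N\|\tilde\Delta_ja_i^\star\|\to\infty$. Thus $\|e_i\|=o(\|\tilde\Delta_ja_i^\star\|)$, uniformly in these $j$. Moreover $|\langle e_i,\tilde K_jb_i^\star\rangle|\le2\|e_i\|\,\|\tilde\Delta_ja_i^\star\|$. For large $N$, the pair $(\tilde a_i,b_i^\star)$ is therefore $((1+\rho_i)/2,\epsilon_i)$-admissible.

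For large $N$ also $\tilde a\ne0$. Restricting $\tilde U$ to the span of the finitely many vectors $\tilde U^nb_i^\star$ gives the required wave.\qed

The last lemma is the construction announced in the introduction. It uses a single type of loop. Let $\psi$ be convex on $H\times S$, let $S=S_+\oplus S_-$ be an orthogonal decomposition, and let $\Sigma=\pm I$ on $S_\pm$. Consider
\begin{displaymath}
\phi(u)=\min_{c\in S_+}\psi(u,c)=\big((\psi^\ast\circ A_1)^\ast\circ A_2\big)(u),
\end{displaymath}
where $\psi$ is smooth and strongly convex, and $A_1:H\times S_-\to H\times S$ and $A_2:H\to H\times S_-$ are the inclusions. Apply Definition~\ref{def:loop} to this formula, with one iteration for $A_1$ and $k$ iterations for $A_2$. The two matrices $B$ are the projections on $S_+$ and $S_-$, and the resulting loop is
\begin{equation}\label{eq:dr}
(b^j,r^j)=R_{\partial\psi}(a,s^j),\qquad s^{j+1}=\frac{s^j+\Sigma r^j}2,\qquad b=\frac1k\sum_{j=0}^{k-1}b^j,
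\end{equation}
with $s^+=s^k$. It consists of $k$ Douglas--Rachford steps for the constraint $c\in S_+$.

\begin{lemma}\label{lem:realize}
Let $U$ be orthogonal on $H$ with $U^p=I$, and let $(a,b)$ be $(\rho,0)$-admissible with $\rho<1$. For every sufficiently large $k$ there are a regular convex loop $T$ of the form (\ref{eq:dr}), with $T(0,0)=(0,0)$, and a $p$-periodic sequence $s_n$ such that
\begin{displaymath}
T(U^na,s_n)=(U^nb,s_{n+1})\qquad\forall n.
\end{displaymath}
\end{lemma}
\proof If $a=0$, take $R_{\partial\psi}=0$ and $s_n=0$. Otherwise let $V$ be the intersection of the spaces $\ker\Delta_j$ over all $j$ with $\Delta_ja=0$. Then $b\in V$. Choose a closed ball $\mathcal B\subset V$ around $b$ whose points $b'$ satisfy $\|b'\|<\|a\|$, and $\|\Delta_jb'\|<\|\Delta_ja\|$ whenever $\Delta_ja\ne0$. We build a loop whose output is close to $U^nb'$, and then adjust $b'$.

\emph{Step 1: cancelling the skew part.} Let $c=-K_1^\dagger b'$, where $\dagger$ denotes the pseudo-inverse. In $H^3$, on which $U$ acts componentwise, set
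\begin{displaymath}
X=(a,\,a,\,c),\qquad Y=(b',\,Uc,\,Ua).
\end{displaymath}
As $K_j$ is skew and commutes with $U$,
\begin{displaymath}
\langle X,K_jY\rangle=\langle a,K_j(b'+K_1c)\rangle=0.
\end{displaymath}
The last equality holds because $b'+K_1c\in\ker K_1=\ker(U^2-I)\subset\ker K_j$. Furthermore
\begin{displaymath}
\|X\|^2-\|Y\|^2=\|a\|^2-\|b'\|^2,\quad\|\Delta_jX\|^2-\|\Delta_jY\|^2=\|\Delta_ja\|^2-\|\Delta_jb'\|^2,
\end{displaymath}
and $\Delta_ja=0$ implies $\Delta_jX=\Delta_jY=0$. By compactness there is $\rho_0<1$ such that $(X,Y)$ is $(\rho_0,1)$-admissible for all $b'\in\mathcal B$. Lemma~\ref{lem:interp} gives a $\sqrt{\rho_0}$-Lipschitz \emph{gradient} $R_0$ with $R_0(0)=0$ and $R_0(U^nX)=U^nY$. It commutes with $U$. It depends continuously on $b'$, since the finitely many points generating $P$ do.

The last two components of $U^nY$, once swapped, are those of $U^{n+1}X$. We therefore need to swap them and to delay them by $k$ inner steps.

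\emph{Step 2: a delay line.} Let $N=\lfloor k/2\rfloor$, $\gamma=1-N^{-2}$ and $S=H^{2N}$, with coordinates $s_{[1]},\ldots,s_{[2N]}$. Let $\Sigma$ exchange the coordinates $2l-1$ and $2l$ for each $l$. Define $R(a,s)=(b,r)$ by
\begin{displaymath}
(b,r_{[1]},r_{[2N]})=R_0(a,s_{[1]},s_{[2N]}),\qquad(r_{[2l]},r_{[2l+1]})=\gamma\,(s_{[2l+1]},s_{[2l]})
\end{displaymath}
for $1\le l<N$. This map is a gradient and a contraction. So $R=R_{\partial\psi}$ with $\psi$ smooth and strongly convex, and (\ref{eq:dr}) defines a regular convex loop $T$ with $T(0,0)=(0,0)$.

Number the inner steps consecutively by $t=nk+j$, so that the input at time $t$ is $U^{\lfloor t/k\rfloor}a$. We look for a $pk$-periodic sequence of states. For periodic sequences, the recursion in (\ref{eq:dr}) is equivalent to $s=\Lambda\Sigma r$, where $(\Lambda x)(t)=\sum_{l\ge1}2^{-l}x(t-l)$. Eliminating the intermediate coordinates leaves
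\begin{equation}\label{eq:line}
(s_{[1]},s_{[2N]})=\gamma^{N-1}\Lambda^N(r_{[2N]},r_{[1]}).
\end{equation}
Write this equation as $\xi=\Psi(\xi)$, with $\xi=(s_{[1]},s_{[2N]})$. In the root mean square norm over a period, $\Psi$ is $\sqrt{\rho_0}$-Lipschitz. There is therefore a unique periodic solution, and it depends continuously on $b'$.

Let $\Phi_k(b')$ be its output at $n=0$. The sequence $U^{-1}\xi(t+k)$ is also a periodic solution, so by uniqueness the output at step $n$ is $U^n\Phi_k(b')$. If $U^ja=a$, uniqueness also shows that $\xi$ has period $jk$. Hence $\Phi_k(b')\in V$.

\emph{Step 3: the output is close to $b'$.} Let $\xi^\ast(t)=U^{\lfloor t/k\rfloor}(a,c)$. By Step 1, inserting $\xi^\ast$ in $R_0$ gives the output $U^{\lfloor t/k\rfloor}b'$ and $(r_{[2N]},r_{[1]})(t)=\xi^\ast(t+k)$. Thus
\begin{displaymath}
\Psi(\xi^\ast)(t)=\gamma^{N-1}\,\mathbb E\,\xi^\ast(t+k-d),
\end{displaymath}
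where $d$ is a sum of $N$ independent geometric variables of mean $2$ and variance $2$. In particular $\mathbb E|k-d|\le1+\sqrt k$. A shift by $l$ steps changes $\xi^\ast$ at no more than a fraction $|l|/k$ of the times. Consequently
\begin{displaymath}
\|\Psi(\xi^\ast)-\xi^\ast\|\le\Big(1-\gamma^{N-1}+2\,\mathbb E\sqrt{|k-d|/k}\Big)\|(a,c)\|=O(k^{-1/4}).
\end{displaymath}
As $\rho_0$ and $p$ do not depend on $k$, it follows that $\|\xi-\xi^\ast\|$ and $\|\Phi_k(b')-b'\|$ are $O(k^{-1/4})$, uniformly on $\mathcal B$.

For large $k$, the continuous map $b'\mapsto b+b'-\Phi_k(b')$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and for this $b'$ we have $\Phi_k(b')=b$.\qed

The main result now follows.

\begin{theorem}\label{th:main}
For every scheme the following are equivalent.
\begin{enumerate}
\item It solves all regular exact instances. In these, the nested calls are exact resolvents of arbitrary strongly monotone Lipschitz operators.
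\item It solves all regular convex instances. In these, the nested calls are warm-started loops for convex functions, of any depth and with any fixed numbers of iterations.
\item It solves all regular instances, and $(z_n,s_n)$ converges linearly.
\item It has no strict wave.
\end{enumerate}
If these conditions fail, then for every sufficiently large $k$ there is a regular convex instance, with loops (\ref{eq:dr}) of length $k$ in the nested calls, which has the solution $0$ and a non-zero periodic orbit $z_n$.
\end{theorem}
\proof Point 4 implies point 3 by Lemma~\ref{lem:loop}, point 3, and Lemma~\ref{lem:conv}. Point 3 contains points 1 and 2.

Suppose that point 4 fails. By Lemma~\ref{lem:periodic} there is a strict periodic wave $(U,a,b)$. Lemma~\ref{lem:interp}, applied to each pair $(a_i,b_i)$, gives a regular exact instance with the solution $0$. By (\ref{eq:orbit}), $z_n=U^nz$ is an orbit of constant non-zero norm. So point 1 fails. Now replace the maps in the nested calls by the loops of Lemma~\ref{lem:realize}, started at their periodic states. Zero is still a solution and $U^nz$ is still an orbit. So point 2 fails, in the way stated.\qed

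The counterexample depends on $k$. Its meaning is that no number of inner iterations can be declared safe in advance.

As an application, consider the inertial proximal gradient algorithm with constant momentum $0\le\theta\le1$, an exact gradient, and a loop $T$ for $\alpha\partial\phi$:
\begin{equation}\label{eq:inertial}
\left\{\begin{array}{l}
y_n=u_n+\theta(u_n-u_{n-1}),\qquad x_n=y_n-\alpha\nabla f(y_n),\\[2mm]
(b_n,s_{n+1})=T(x_n,s_n),\qquad u_{n+1}=(x_n+b_n)/2.
\end{array}\right.
\end{equation}
The results of \cite{BPR,ADKS} control the inertial terms by a summability condition. For monotone inclusions with exact resolvents, the momentum allowed in \cite{LP} is less than $1/3$ and decreases as $\alpha$ grows. The next theorem needs no summability and does not require $\phi$ to be differentiable.

\begin{theorem}\label{th:inertia}
Let $f$ be strongly convex with $L$-Lipschitz gradient, $0<\alpha<1/L$ and $0\le\theta\le1/3$. For every loop $T$ for $\alpha\partial\phi$, iteration (\ref{eq:inertial}) converges to the minimizer of $f+\phi$.

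If $\theta>1/3$, then for $f=\|\cdot\|^2/2$ on $\realr^2$, every sufficiently small $\alpha$ and every sufficiently large $k$, there are a smooth strongly convex $\phi$ and a loop (\ref{eq:dr}) of length $k$ for which (\ref{eq:inertial}) has a non-constant periodic orbit.
\end{theorem}
\proof Iteration (\ref{eq:inertial}) is a scheme with $z_n=(u_n,u_{n-1})$ and two calls. The first is the contraction $I-2\alpha\nabla f$, evaluated at $a_1=y$. The second is nested and is evaluated at $a_2=x=(a_1+b_1)/2$. For $b=0$ the recursion is $u_{n+1}=y_n/4$, which is stable.

Let $\theta\le1/3$. By Lemma~\ref{lem:conv} it suffices to exclude waves with $\rho_1<1$ and $\rho_2=1$. For such a wave put $u=(a_2+b_2)/2$ and $q=y-x$. By (\ref{eq:orbit}), $y=\lambda(U)u$, where, with $d=1-\zeta^{-1}$,
\begin{displaymath}
\lambda(\zeta)=(1+\theta)\zeta^{-1}-\theta\zeta^{-2}=1-(1-\theta)d-\theta d^2.
\end{displaymath}
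Set $\mu(\zeta)=1+(1-\theta)d$. By (\ref{eq:adm}) and (\ref{eq:xw}),
\begin{displaymath}
Q:=\langle x-u,u\rangle+\langle q,x\rangle+(1-\theta)\langle q,x-U^{-1}x\rangle\ge(1-\rho_1)\|y\|^2/4.
\end{displaymath}
Substituting $x=\lambda u-q$ gives $Q=-\langle(1-\lambda)u,u\rangle+\langle q,(\mu\lambda-1)u\rangle-\langle q,\mu q\rangle$. On the unit circle, with $\tau=|d|^2=2\re d$, one computes
\begin{displaymath}
\begin{array}{l}
1-\re\lambda=\tau(1-3\theta+\theta\tau)/2,\qquad\re\mu=1+(1-\theta)\tau/2,\\[2mm]
|\mu\lambda-1|^2=\tau^2\big((1-\theta+\theta^2)^2+\theta(1-\theta)\tau\big),
\end{array}
\end{displaymath}
and hence
\begin{displaymath}
4(1-\re\lambda)\re\mu-|\mu\lambda-1|^2=2(1-3\theta)\tau+\theta^3(2-\theta)\tau^2\ge0.
\end{displaymath}
The symbol of the quadratic form $Q$ is thus negative semidefinite, and $Q\le0$ by the spectral theorem. So $a_1=y=0$, whence $b_1=0$ and $a_2=0$. This contradicts $a\ne0$.

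Let $\theta>1/3$. Identify $\realr^2$ with $\mathbb C$, and let $U$ be multiplication by $\zeta=e^{2\pi\mathrm{i}/p}$, with $p$ so large that $\re\lambda(\zeta)>1$. For small $\alpha$, the number $a=(1-\alpha)\lambda(\zeta)$ has real part greater than $1$, so that $b=2-a$ satisfies $|b|<|a|$. The pair $(a,b)$ is then $(\rho,0)$-admissible for some $\rho<1$. With the loop of Lemma~\ref{lem:realize}, $u_n=\zeta^{n-1}$ is an orbit of (\ref{eq:inertial}).\qed

For general non-differentiable problems we have two sufficient conditions. The first again refers only to the behaviour of the exact algorithm.

\begin{theorem}\label{th:nonsmooth}
Consider an instance, not necessarily regular, that has a solution. In Algorithm~\ref{alg:outer}, $z_n$ converges to a solution in each of the following cases.
\begin{enumerate}
\item The scheme solves all exact instances in all real Hilbert spaces, with convergence in norm.
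\item There are a Euclidean norm $\|\cdot\|_\ast$ and constants $\kappa_0,d_i>0$ such that one outer step, with arbitrary outputs $b_i$ in the nested calls, satisfies
\begin{equation}\label{eq:fejer}
\|\delta z^+\|_\ast^2+\kappa_0\|\delta z^+-\delta z\|_\ast^2\le\|\delta z\|_\ast^2+\sum_{i\in\Nest}d_i\big(\|\delta b_i\|^2-\|\delta a_i\|^2\big).
\end{equation}
\end{enumerate}
\end{theorem}
\proof In the first case, Lemma~\ref{lem:interp} and (\ref{eq:orbit}) show that there is no wave with gains $1,\ldots,1$, and Lemma~\ref{lem:conv} applies. In the second case, add to (\ref{eq:fejer}) the inequalities (\ref{eq:energy}) with weights $d_i$. The terms in $\delta a_i$ and $\delta b_i$ cancel. What remains says that $(z,s)\mapsto(z^+,s^+)$ is an averaged map for the squared norm $\|z\|_\ast^2+\sum_id_i\|s_i\|^2$. It has a fixed point, so its iterates converge to one \cite{BC}.\qed

The first case is meant for problems with a $\mu$-strongly convex smooth term, whose gradient enters the scheme as $\nabla f=\frac{L+\mu}2I+\frac{L-\mu}2R$ with $R$ a nonexpansive gradient. The second needs no strong convexity. For example, the Davis--Yin algorithm is
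\begin{displaymath}
a_1=z,\quad a_2=b_1-\alpha\nabla f(x_1),\quad z^+=z+x_2-x_1,\qquad x_i=(a_i+b_i)/2.
\end{displaymath}
Expanding the squares gives
\begin{displaymath}
\|\delta z\|^2-\|\delta z^+\|^2=\|\delta z^+-\delta z\|^2+\frac12\sum_{i=1,2}\big(\|\delta a_i\|^2-\|\delta b_i\|^2\big)+2\alpha\langle\delta\nabla f(x_1),\delta x_2\rangle.
\end{displaymath}
By cocoercivity of $\nabla f$, the last term is at least $-\frac{\alpha L}2\|\delta z^+-\delta z\|^2$. So (\ref{eq:fejer}) holds for $0<\alpha<2/L$, and both proximal operators may be replaced by loops of any depth. This includes the Douglas--Rachford and proximal gradient algorithms, and in particular \cite[Theorem 1]{CL} for the penalty $g\circ A$.

If the starting rule may be adapted to the outer algorithm, the restriction to schemes disappears too.

\begin{theorem}\label{th:lift}
Let $M_0$ be an operator on $H$, and let $T_i$ be a loop for $\alpha_iM_i$, with $\alpha_i>0$, for $i:1\ldots m$. On $H\times S_1\times\cdots\times S_m$ set $\tilde M_0(x,s)=M_0x\times\{0\}$. There are maximal monotone operators $\tilde M_1,\ldots,\tilde M_m$ on this space such that:
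\begin{enumerate}
\item the resolvent of $\alpha_i\tilde M_i$ is evaluated exactly by one run of $T_i$;
\item $x$ is a zero of $\sum_{i=0}^mM_i$ if and only if $(x,s)$ is a zero of $\sum_{i=0}^m\tilde M_i$ for some $s$.
\end{enumerate}
\end{theorem}
\proof Let $\tilde R_i$ apply $T_i$ to the components in $H\times S_i$ and leave the others unchanged. By (\ref{eq:energy}) it is nonexpansive, so $\tilde R_i=R_{\alpha_i\tilde M_i}$ with $\tilde M_i$ maximal monotone. The resolvent is $(I+\tilde R_i)/2$. The elements of $\tilde M_i(x,s)$ have zero components in $S_l$ for $l\ne i$. If a sum of such elements over $i=0,\ldots,m$ vanishes, each of them is therefore of the form $(w_i,0)$. For $i\ge1$, the inclusion $(w_i,0)\in\tilde M_i(x,s)$ means that $T_i(x+\alpha_iw_i,s_i)=(x-\alpha_iw_i,s_i)$. Lemma~\ref{lem:loop}, point 2, completes the proof.\qed

The operator $\tilde M_0$ inherits monotonicity from $M_0$, together with its Lipschitz and cocoercivity constants. Any algorithm for such inclusions that keeps the resolvent step sizes fixed can thus be run on the larger space, with its usual guarantees. What it does to the components $s_i$ is its starting rule. For example, let $M_0=\nabla f$, $0<\alpha_1\le2/L$ and $\mathcal F=(I+\alpha_1\tilde M_1)^{-1}(I-\alpha_1\tilde M_0)$. This map is nonexpansive, so by \cite{Lieder} Halpern's iteration satisfies
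\begin{displaymath}
\xi_{n+1}=\frac{\xi_0+(n+1)\mathcal F\xi_n}{n+2}\qquad\Longrightarrow\qquad\|\xi_n-\mathcal F\xi_n\|\le\frac{2\|\xi_0-\hat\xi\|}{n+1}
\end{displaymath}
for every fixed point $\hat\xi$. With one level of $k$ inner iterations, $\|\xi_0-\hat\xi\|^2=\|x_0-\hat x\|^2+2\|\sigma_0-\hat\sigma\|^2/k$. As $k\to\infty$ one recovers the bound for the exact algorithm.

\section{Conclusions}

Seen from the outer algorithm, a warm-started loop of fixed length behaves as the resolvent of a monotone operator, and in general as nothing better. For schemes with constant coefficients and regular problems this is an exact equivalence (Theorem~\ref{th:main}). A convergence theorem for monotone inclusions then carries over to loops of any depth, and a counterexample for monotone inclusions turns into one for nested convex minimization.

The equivalence has limits. For problems that are neither smooth nor strongly convex, we have proved convergence of the plain warm start only under the conditions of Theorem~\ref{th:nonsmooth}. Outside these, one must use the starting rule of Theorem~\ref{th:lift}. We do not know whether the plain warm start always suffices when the exact scheme converges on all solvable monotone inclusions. Algorithms with variable coefficients, and those whose convergence relies on calling the same operator twice per step, are covered by Theorem~\ref{th:lift} only.

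Finally, the necessity in Theorems~\ref{th:main} and~\ref{th:inertia} refers to the whole class of loops in Definition~\ref{def:loop}, and its proof uses two levels and the limiting step size $\|A\|=1$. A smaller class, such as loops with a single level, may be tolerated by more algorithms. An additional proximable term $h$ is treated here by stacking it with $g$, which differs from its treatment in \cite{CL}. Criteria for these other classes of loops remain to be found.

\begin{thebibliography}{99}

\bibitem{BT} A.~Beck and M.~Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. {\em IEEE Trans. Image Process.}, 18:2419--2434, 2009.

\bibitem{BKP} K.~Bredies, K.~Kunisch, and T.~Pock. Total generalized variation. {\em SIAM J. Imaging Sci.}, 3:492--526, 2010.

\bibitem{CW} P.~L. Combettes and V.~R. Wajs. Signal recovery by proximal forward-backward splitting. {\em Multiscale Model. Simul.}, 4:1168--1200, 2005.

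\bibitem{SLB} M.~Schmidt, N.~Le Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In {\em NIPS}, pages 1458--1466, 2011.

\bibitem{LW} H.~Li and X.~Wang. A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551, 2026.

\bibitem{CL} J.~Chen and I.~Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677, 2018.

\bibitem{LV} I.~Loris and C.~Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. {\em Inverse Problems}, 27:125007, 2011.

\bibitem{BPR} S.~Bonettini, M.~Prato, and S.~Rebegoldi. A nested primal-dual FISTA-like scheme for composite convex optimization problems. {\em Comput. Optim. Appl.}, 84:85--123, 2023.

\bibitem{ADKS} S.~Aleotti, M.~Donatelli, R.~Krause, and G.~Scarlato. A preconditioned version of a nested primal-dual algorithm for image deblurring. arXiv:2409.13454, 2024.

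\bibitem{LXY} Y.~Liu, Y.~Xu, and W.~Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. {\em J. Sci. Comput.}, 86:21, 2021.

\bibitem{CSR} L.~Condat, A.~Sadiev, and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

\bibitem{AA} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. {\em Set-Valued Anal.}, 9:3--11, 2001.

\bibitem{OV} D.~O'Connor and L.~Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. {\em Math. Program.}, 179:85--108, 2020.

\bibitem{BCLN} K.~Bredies, E.~Chenchene, D.~A. Lorenz, and E.~Naldi. Degenerate preconditioned proximal point algorithms. {\em SIAM J. Optim.}, 32:2376--2401, 2022.

\bibitem{Willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory. {\em Arch. Rational Mech. Anal.}, 45:321--351, 1972.

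\bibitem{Fettweis} A.~Fettweis. Wave digital filters: theory and practice. {\em Proc. IEEE}, 74:270--327, 1986.

\bibitem{CS} T.~Chaffey and R.~Sepulchre. Monotone one-port circuits. {\em IEEE Trans. Automat. Control}, 69, 2024.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. {\em SIAM J. Control}, 6:89--108, 1968.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. {\em SIAM J. Optim.}, 26:57--95, 2016.

\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. {\em IEEE Trans. Automat. Control}, 42:819--830, 1997.

\bibitem{KS} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. {\em IEEE Trans. Automat. Control}, 69, 2024.

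\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{Moreau} J.~J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{DY} D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. {\em Set-Valued Var. Anal.}, 25:829--858, 2017.

\bibitem{LP} D.~A. Lorenz and T.~Pock. An inertial forward-backward algorithm for monotone inclusions. {\em J. Math. Imaging Vis.}, 51:311--325, 2015.

\bibitem{Lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. {\em Optim. Lett.}, 15:405--418, 2021.

\end{thebibliography}

\end{document}
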